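# Distributed Independence Testing over a Noisy Channel: An Exact Segment of the Error-exponents Trade-off in the Binary Symmetric Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer holds $n$ independent uniform bits and has $n$ uses of a binary symmetric channel, without feedback, to a decision maker. The decision maker tests whether its own $n$ bits are a copy of the observer's through binary symmetric noise, or are uniform and independent of them. We determine a segment of the optimal trade-off between the two error-exponents. Suppose that the crossover probabilities of the source and of the channel both lie strictly between $0$ and $1/2$. Then uncoded transmission is exactly optimal whenever the exponent required under the dependent hypothesis is below a positive threshold, which depends on these two probabilities. At each point of this segment with both exponents positive, every scheme whose channel input has entropy rate below one bit is strictly suboptimal. This includes every separation-based scheme. The converse rests on a dimension-free entropy inequality for arbitrary encoders. Finally, we show that if the copy is noiseless, uncoded transmission is suboptimal at every interior point of its curve.

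## I. Introduction

In distributed hypothesis testing (DHT), part of the data reaches the decision maker only through a communication link. If the link is noisy and both error probabilities must decay exponentially, a test has to withstand rare behavior of the data and of the channel together. Several coding schemes have been designed for this task, but little is known about whether any of them is optimal.

Sreekumar and Gündüz [1] derived two inner bounds on the error-exponents trade-off, one from separate testing and channel coding and one from a joint scheme. They compared the bounds for independence testing of a doubly symmetric binary source over a binary symmetric channel (BSC). They closed by asking for outer bounds that would show when either architecture is tight. We answer this question on a segment of the trade-off in their example.

### A. Background

Most exact results in DHT concern Stein's exponent, for which the type I error probability need only vanish. Over a rate-limited noiseless link, this exponent is known for testing against independence (TAI) [2], against conditional independence [3], and against dependence (TAD); for the last, see [4] and the concurrent work credited there. Noisy channels were studied in [5], [6]. For TAI, Stein's exponent depends on the channel only through its capacity, and separation attains it.

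For two positive exponents, inner bounds were obtained in [7], [8] for noiseless links and in [1], [9] for noisy channels. The trade-off is known when the decision maker has no observations of its own [10]. To our knowledge, no pair of positive exponents had been shown to be optimal for the noisy binary pair and channel considered here.

Uncoded transmission is classically optimal for sending uniform bits over a BSC under Hamming distortion [11]. That fact does not settle the testing problem. Redundancy in the channel input can reveal an atypical noise level to the decision maker, who can then adjust the test. Proposition 1 below shows that coding can indeed be profitable.

### B. Contributions

Results (i) and (ii) assume that both crossover probabilities lie in $(0,1/2)$.

(i) We characterize the trade-off for TAI for all type I error-exponents up to a positive threshold, and show that uncoded transmission attains it (Theorem 1). Exchanging the hypotheses gives a segment for TAD (Corollary 1). We do not compute the threshold.

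(ii) On this segment, every scheme with input entropy rate below one bit is strictly suboptimal, whatever its decision rule (Theorem 2). Thus the optimality of separation at Stein's point is lost for every sufficiently small positive type I error-exponent.

(iii) We prove an entropy inequality (Theorem 3) that bounds the redundancy of any encoder, as seen through a good BSC, linearly by its information losses at two other noise levels.

(iv) We show that uncoded transmission is not optimal along the whole curve when the source is noiseless or nearly so (Proposition 1).

The proofs use several earlier ideas. The coordinate-by-coordinate change of the source law is akin to the converse of Wu and Watanabe [4]. Examining one code at two nearby noise levels follows Kochman, Ordentlich and Polyanskiy [12]. Lemma 1 starts from Mrs. Gerber's lemma [13] and the leave-one-out estimates of the area theorem [14], and its part (b) is modeled on Costa's concavity of entropy power [15]. Our use of squared covariances is patterned on the Gaussian Hessian formula of [16]. The structure that we extract is reminiscent of the Friedgut–Kalai–Naor theorem [17].

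### C. Organization

Section II sets up the problem and Section III states the results. Section IV contains the proofs, and Section V concludes. Two auxiliary lemmas are stated and proved in the Appendix.

## II. Preliminaries

### A. Notation

Logarithms are natural. Bits take values in $\{-1,1\}$, and the *bias* of a bit is its mean. Bold letters denote vectors of $n$ bits, and $d_H$ is the Hamming distance. The Kullback–Leibler divergence between bits of biases $x$ and $y$ is $d(x\|y)$. We set
$$\phi(x):=d(x\|0)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad\text{so that}\qquad \phi'=\operatorname{artanh}.$$
The channel $\mathrm{BSC}(s)$ multiplies each input by an independent bit of bias $s$. It has crossover probability $(1-s)/2$, capacity $\phi(s)$, and $n$-fold kernel $W_s$. We write $J(\mathbf Z|S):=n\log2-H(\mathbf Z|S)$, and $J(\mathbf Z)$ if there is no conditioning. The symbols $c$ and $K$ denote positive constants that may change from line to line.

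### B. Problem Formulation

Fix $\rho\in(0,1]$ and $\sigma\in(0,1)$, and put $\tau:=\rho\sigma$. The observer holds a uniform vector $\mathbf U$ and the decision maker holds $\mathbf V$. For TAI the hypotheses are
$$H_0:\ \mathbf V\sim W_\rho(\cdot|\mathbf U),\qquad H_1:\ \mathbf V\text{ is uniform and independent of }\mathbf U .$$
For TAD they are exchanged.

A code consists of a possibly randomized encoder $\mathbf U\mapsto\mathbf X$ and acceptance sets $\mathcal A_{\mathbf y}\subseteq\{-1,1\}^n$. The decision maker receives $\mathbf Y\sim W_\sigma(\cdot|\mathbf X)$ and accepts $H_0$ if $\mathbf V\in\mathcal A_{\mathbf Y}$. The type I and type II error probabilities are $\alpha_n$ and $\beta_n$. The law of $(\mathbf U,\mathbf X,\mathbf Y)$ is the same under both hypotheses and is denoted by $P$.

**Definition 1 (Error-exponent region).** A pair $(\kappa_\alpha,\kappa_\beta)$ is achievable if some sequence of codes has $\liminf-\frac1n\log\alpha_n\ge\kappa_\alpha$ and $\liminf-\frac1n\log\beta_n\ge\kappa_\beta$. We let $\kappa(\kappa_\alpha)$ be the largest $\kappa_\beta$ such that $(\kappa_\alpha,\kappa_\beta)$ lies in the closure of the set of achievable pairs.

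We shall also run a given encoder at other noise levels. Let $\mathbf V_r\sim W_r(\cdot|\mathbf U)$ and $\mathbf Y_s\sim W_s(\cdot|\mathbf X)$, with independent noises, and let $P_s$ be the law of $\mathbf Y_s$. Define the *redundancy* and the *information loss*
$$\varepsilon(s):=J(\mathbf Y_s),\qquad \delta(r,s):=n\phi(rs)-I(\mathbf V_r;\mathbf Y_s).$$
The function $\varepsilon$ is nonnegative and nondecreasing. Since $I(\mathbf U;\mathbf Y_s)\le n\phi(s)$, Lemma 1(a) gives $\delta\ge0$. Both quantities vanish when $\mathbf X=\mathbf U$.

## III. Main Results

### A. Exact Trade-off via Uncoded Transmission

Suppose that the observer sends $\mathbf X=\mathbf U$ and the decision maker accepts $H_0$ when $\sum_iV_iY_i\ge nx$. By Chernoff's bound, this scheme achieves for TAI the curve $\kappa_{\mathrm u}$ defined by
$$\kappa_{\mathrm u}\big(d(x\|\tau)\big):=\phi(x),\qquad 0<x<\tau .$$

**Theorem 1 (Exact trade-off for TAI).** *For every $\rho,\sigma\in(0,1)$ there is $\kappa_0=\kappa_0(\rho,\sigma)>0$ such that*
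$$\kappa(\kappa_\alpha)=\kappa_{\mathrm u}(\kappa_\alpha)\qquad\text{for all }0<\kappa_\alpha\le\kappa_0 .$$

**Theorem 2 (Suboptimality of separation).** *In the setting of Theorem 1, let $0<\kappa_\alpha\le\kappa_0$ and $R<\log2$. There is $g>0$ such that every sequence of codes with $H(\mathbf X)\le nR$ and type I error-exponent at least $\kappa_\alpha$ satisfies*
$$\limsup_{n\to\infty}-\tfrac1n\log\beta_n\le\kappa(\kappa_\alpha)-g .$$

Both theorems are proved in Section IV-A. Theorem 2 covers every scheme that sends codewords from a channel code of rate at most capacity. It places no restriction on the source code, on unequal error protection, or on the processing of $(\mathbf V,\mathbf Y)$.

Exchanging the hypotheses exchanges the two exponents. Since $\kappa_{\mathrm u}$ is strictly decreasing, Theorem 1 gives the following.

**Corollary 1 (Exact trade-off for TAD).** *Let $\rho,\sigma\in(0,1)$. For TAD, $\kappa(\phi(x))=d(x\|\tau)$ for all $x\in(0,\tau)$ with $d(x\|\tau)<\kappa_0$.*

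### B. An Entropy Inequality for Arbitrary Encoders

**Theorem 3 (Redundancy costs information).** *Fix $r_0,s_1,s_*\in(0,1)$. There is $K=K(r_0,s_1,s_*)$ such that, for every $n$, every encoder, every $s_0\ge s_1$ and every $z>0$ with $s_0+z<1$,*
$$\varepsilon(s_*)\le\frac Kz\Big(\delta(r_0,s_0)+\varepsilon(s_0+z)\Big).$$

The proof is in Section IV-B. The theorem is useful because $s_*$ may be much larger than $s_0+z$.

Its role is as follows. A type I error-exponent of order $\lambda^2$ lets the converse shift the noise level by order $\lambda$. By detecting this shift from $\mathbf Y$, a code gains at most $K\lambda^2\varepsilon(s_*)$ in $-\log\beta_n$. Theorem 3 implies that the same code loses at least $c\lambda^{3/2}\varepsilon(s_*)$. The bound has to be linear because a code may differ from uncoded transmission on an arbitrarily small fraction of the coordinates.

### C. Comparison with the Known Inner Bounds

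The interior points of the uncoded curve are parametrized by $x=\tau_\lambda$, where
$$\tau_\lambda:=\tanh\big((1-\lambda)\phi'(\tau)\big),\qquad 0<\lambda<1 .$$

**Proposition 1 (Nearly noiseless sources).** *Fix $\sigma,\lambda\in(0,1)$. If $\rho=1$, or if $\rho$ is sufficiently close to $1$, then $\kappa\big(d(\tau_\lambda\|\tau)\big)>\phi(\tau_\lambda)$ for TAI.*

The proof is in Section IV-C. It follows that neither the condition $\rho<1$ nor the restriction to a segment can be removed from Theorem 1.

**Example 1.** Up to relabeling, Example 1 of [1] is TAD with $\sigma=1-2p$ and $\rho=|1-4q|$. For the plotted value $q=0.05$, Corollary 1 shows that the uncoded curve is the true boundary near the end where the type II error-exponent vanishes. The joint inner bound of [1] is therefore tight there, and by Theorem 2 no separation-based scheme is. For the plotted value $q=0$, Proposition 1 shows that sending $\mathbf X=\mathbf U$ is suboptimal at every interior point.

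## IV. Proofs

### A. Proof of Theorems 1 and 2

In this subsection $c$ and $K$ depend only on $(\rho,\sigma)$, and $\lambda>0$ is fixed and sufficiently small in terms of $(\rho,\sigma)$. Put $r_0:=(1+\rho)/2$ and $\kappa_\alpha:=d(\tau_\lambda\|\tau)$. Consider any sequence of codes with $\alpha_n\le e^{-n\kappa_\alpha+o(n)}$.

**Single-letter tilt:** Define the kernels
$$\Gamma_h(v|u):=\frac{(1+\rho uv)(1-hv)}{2(1-\rho hu)} ,$$
so that $\Gamma_0$ is $\mathrm{BSC}(\rho)$. For an input $U$ of bias $m$, let
$$a_h(m):=\mathbb E\,D\big(\Gamma_h(\cdot|U)\|\Gamma_0(\cdot|U)\big),$$
and let $b_h(m)$ be $\phi$ of the output bias. The function $a_h$ is affine in $m$. Set $G_h:=(1-\lambda)a_h+\lambda b_h$ and
$$h_\lambda:=\tanh(\lambda\phi'(\tau)),\qquad t:=\frac{\sigma-\rho h_\lambda}{1-\tau h_\lambda},\qquad\theta:=\phi'(\sigma)-\phi'(t)=\phi'(\rho h_\lambda).$$
Each of $h_\lambda$, $\sigma-t$ and $\theta$ lies between $c\lambda$ and $K\lambda$.

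At $(m,h)=(t,h_\lambda)$ the joint law of input and output is proportional to $(1+\sigma u)(1+\rho uv)(1-h_\lambda v)$. This is a tilt in $v$ alone, with output bias $\tau_\lambda$. Hence
$$d(t\|\sigma)+a_{h_\lambda}(t)=\kappa_\alpha,\qquad b_{h_\lambda}(t)=\phi(\tau_\lambda).\tag{1}$$
For general $(m,h)$ with output bias $x$, data processing gives
$$(1-\lambda)d(m\|\sigma)+G_h(m)\ge(1-\lambda)d(x\|\tau)+\lambda\phi(x).$$
The right side is smallest at $x=\tau_\lambda$, so by (1) the left side is smallest at $(t,h_\lambda)$. At that point, therefore, $\partial_hG=0$ and $\partial_mG=(1-\lambda)\theta$.

Let $\omega:=(1-\lambda)\theta/(r_0\phi'(r_0t))$. We claim that, for $m\in[0,1]$ and $h\in\mathcal H:=[h_\lambda/2,2h_\lambda]$,
$$G_h(m)\le G_{h_\lambda}(t)+\omega\big(\phi(r_0m)-\phi(r_0t)\big)-c\lambda(m-t)^2+K(h-h_\lambda)^2.\tag{2}$$

Note first that $a_h(m)$ equals $(1-\rho^2)h^2/2$ plus $h^3$ times a smooth function of $(h,m)$. The function $\lambda^{-1}\big(\omega\phi(r_0m)-G_{h_\lambda}(m)\big)$ has a critical point at $t$. As $\lambda\to0$, it converges in $C^2[0,1]$ to $\omega_0\phi(r_0m)-\phi(\rho m)$, where $\omega_0=\lim\omega/\lambda$. Since $\rho<r_0$, the ratio $\phi'(\rho m)/\phi'(r_0m)$ has a negative derivative for $m>0$ (see the Appendix). The limit thus has a unique, nondegenerate minimum at $\sigma=\lim t$. This proves (2) for $h=h_\lambda$.

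For other $h$, we have $|\partial_hG_h(m)|\le K\lambda|m-t|$ at $h=h_\lambda$. Taylor's formula then adds at most $K\lambda^2(m-t)^2+K(h-h_\lambda)^2$, which proves (2).

**Tilting the channel:** We use two changes of measure, indexed by $z\in\{0,\lambda^{3/2}\}$:
$$\pi_z(\mathbf u,\mathbf x,\mathbf y):=P(\mathbf u,\mathbf x)\,W_t(\mathbf y|\mathbf x)\,\frac{P_{t+z}(\mathbf y)}{P_t(\mathbf y)} .$$
Under $\pi_z$, the output has law $P_{t+z}$, while the posterior of $(\mathbf U,\mathbf X)$ is that of $\mathrm{BSC}(t)$. Probabilities and expectations below refer to $\pi_z$. Define
$$\ell:=\log\frac{P_{t+z}(\mathbf Y)}{P_t(\mathbf Y)},\qquad S:=\sum_jX_jY_j-nt,\qquad\xi:=\ell-\theta S,\qquad D_z:=\mathbb E\ell=D(P_{t+z}\|P_t).$$
Then $\log(\pi_z/P)=nd(t\|\sigma)+\xi$.

We have $\mathbb Ee^{-\ell}=1$, so $\mathbb E|\ell|\le D_z+2$. Data processing for the $\chi^2$-divergence gives $\mathbb Ee^{\ell}\le e^{Kz^2n}$. Under $\pi_0$, the sum $S$ is sub-Gaussian with variance proxy $n$, so $\mathbb E_{\pi_0}e^{S^2/4n}\le\sqrt2$. The variational formula for divergence then gives $\mathbb ES^2\le4n(D_z+1)$. Also, by Cauchy–Schwarz,
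$$\pi_z(|S|>x)^2\le\mathbb E[e^\ell]\,\pi_0(|S|>x).$$
Consequently the event $\mathcal E_1:=\{|\ell|\le K\lambda^3n,\ |S|\le K\lambda^{3/2}n\}$ has probability tending to one, and
$$|\xi|\le K\lambda^{5/2}n\ \text{ on }\mathcal E_1,\qquad\frac{\mathbb E[\xi^2\mathbb 1_{\mathcal E_1}]}{n\lambda^2}\le K(D_z+1).\tag{3}$$

**Tilting the source:** Draw $\mathbf V'\sim W_{r_0}(\cdot|\mathbf U)$ and set
$$m_i:=\mathbb E[U_i|\mathbf Y,V'_1,\dots,V'_{i-1}],\qquad\varsigma_i:=\operatorname{sgn}m_i,\qquad\bar m:=\frac1n\sum_i|m_i|,$$
with $\operatorname{sgn}0=1$. By the chain rule, $\sum_i\mathbb E\phi(r_0m_i)=J(\mathbf V'|\mathbf Y)$.

The kernel $\Gamma_0$ is $\mathrm{BSC}(r_0)$ followed by a kernel with positive entries. By continuity the same is true of $\Gamma_h$ for $h\in\mathcal H$. We may therefore generate $V_i^h$ from $(V_i',\varsigma_i)$ and fresh randomness so that its law given $U_i$ and the past is $\Gamma_h(\varsigma_i\,\cdot\,|\varsigma_iU_i)$. Let $p_i$ be its law given only $(\mathbf Y,V'_1,\dots,V'_{i-1})$, and put
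$$L_h:=nd(t\|\sigma)+\xi+\sum_i\log\frac{\Gamma_h}{\Gamma_0}(\varsigma_iV_i^h|\varsigma_iU_i),\qquad M_h:=\sum_i\log\big(2p_i(V_i^h)\big).$$

For each fixed $h$ we need three facts. First, in probability,
$$L_h=nd(t\|\sigma)+\xi+na_h(\bar m)+o(n),\qquad M_h=\sum_ib_h(|m_i|)+o(n).\tag{4}$$
Indeed, each of the following is a martingale with bounded increments, in a suitable filtration: the sum in $L_h$ minus $\sum_ia_h(\varsigma_iU_i)$; the sums $\sum_i\varsigma_i(V_i'-r_0U_i)$ and $\sum_i\varsigma_i(V_i'-r_0m_i)$; and $M_h-\sum_ib_h(|m_i|)$.

Second, for every real $x$,
$$\pi_z\big(\mathbf V^h\notin\mathcal A_{\mathbf Y},\ L_h\le x\big)\le e^x\alpha_n.\tag{5}$$
To see this, factor step $i$ into the law of $V_i^h$ given $(U_i,\varsigma_i)$ and the law of $V_i'$ given $(V_i^h,U_i,\varsigma_i)$. Multiply the joint law by $e^{-L_h}$ and sum out $V_n',\dots,V_1'$ in that order. What remains is the law under $H_0$.

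Third,
$$\mathbb E\big[e^{-M_h}\mathbb 1\{\mathbf V^h\in\mathcal A_{\mathbf Y}\}\,\big|\,\mathbf Y\big]=2^{-n}|\mathcal A_{\mathbf Y}|.\tag{6}$$
This follows in the same way, by factoring step $i$ without conditioning on $\mathbf U$.

**Choice of the source tilt:** We choose $h$ separately for each realization, so as to use the whole type I error-exponent. On $\mathcal H$ we have $\partial_ha_h\ge c\lambda$ and $|\partial_ma_h|\le K\lambda^3$. By (3), on $\mathcal E_1$ there is $h^*\in\mathcal H$ with
$$a_{h^*}(\bar m)=a_{h_\lambda}(t)-\frac\xi n,\qquad|h^*-h_\lambda|\le K\Big(\frac{|\xi|}{n\lambda}+\lambda^2|\bar m-t|\Big)\le K\lambda^{3/2}.\tag{7}$$

Fix a small $\iota>0$ and apply (4)–(6) simultaneously to the finitely many points of $\iota\mathbb Z\cap\mathcal H$. Select one such point $h\in[h^*-2\iota,h^*-\iota]$. By (1), (4) and (7), $L_h\le n(\kappa_\alpha-c\lambda\iota)$ with probability tending to one. By (5), $\mathbf V^h\in\mathcal A_{\mathbf Y}$ with probability tending to one. Markov's inequality applied to (6) then shows that, on an event $\mathcal E\subseteq\mathcal E_1$ of probability tending to one,
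$$-\log\big(2^{-n}|\mathcal A_{\mathbf Y}|\big)\le M_h+\sqrt n\le\sum_ib_{h^*}(|m_i|)+K\iota n .$$
Write $\lambda b_{h^*}=G_{h^*}-(1-\lambda)a_{h^*}$ and use (1), (2) and (7). The term $K\lambda^4n(\bar m-t)^2$ is absorbed by $-c\lambda\sum_i(|m_i|-t)^2$. Thus, on $\mathcal E$,
$$-\lambda\log\big(2^{-n}|\mathcal A_{\mathbf Y}|\big)\le\lambda n\phi(\tau_\lambda)+(1-\lambda)\xi+\omega\sum_i\big(\phi(r_0m_i)-\phi(r_0t)\big)+\frac{K\xi^2}{n\lambda^2}+K\iota n.\tag{8}$$

**Type II error probability:** We have
$$\beta_n=\mathbb E\Big[2^{-n}|\mathcal A_{\mathbf Y}|\,\frac{P_\sigma(\mathbf Y)}{P_{t+z}(\mathbf Y)}\Big].$$
Restrict this expectation to $\mathcal E$, insert (8), and apply Jensen's inequality. All the log-likelihood ratios are bounded by $Kn$, so conditioning on $\mathcal E$ changes their means by $o(n)$. Using (3), and since $\iota$ is arbitrary,
$$\lambda\big(-\log\beta_n-n\phi(\tau_\lambda)\big)\le\Psi_z+\lambda D(P_{t+z}\|P_\sigma)+KD_z+o(n),\tag{9}$$
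where
$$\Psi_z:=(1-\lambda)\mathbb E\xi+\omega\big(J(\mathbf V'|\mathbf Y)-n\phi(r_0t)\big).$$

For $z=0$ we have $\mathbb E\xi=0$, and so $\Psi_0=-\omega\,\delta(r_0,t)$.

For $z=\lambda^{3/2}$, Lemma 1(a) bounds the second term of $\Psi_z$ by $\omega_1\big(J(\mathbf U|\mathbf Y)-n\phi(t)\big)$, where $\omega_1:=(1-\lambda)\theta/\phi'(t)$. By data processing,
$$J(\mathbf U|\mathbf Y)\le\mathbb E\log\frac{W_t(\mathbf Y|\mathbf X)}{P_t(\mathbf Y)}=n\phi(t)+\phi'(t)\,\mathbb ES-\varepsilon(t+z)+D_z .$$
Since $\mathbb E\xi=D_z-\theta\,\mathbb ES$, the terms in $\mathbb ES$ cancel. Hence $\Psi_z\le-\omega_1\varepsilon(t+z)+KD_z$.

**Combining the two bounds:** Let $N:=\delta(r_0,t)+\varepsilon(t+\lambda^{3/2})$ and $s_*:=(1+\sigma)/2$. Apply Lemma 2 to $\mathbf Y_{s_*}$, and then Theorem 3 with $s_1=\sigma/2$ and $s_0=t$. For both values of $z$,
$$\lambda D(P_{t+z}\|P_\sigma)+D_z\le K\lambda^3\varepsilon(s_*)\le K\lambda^{3/2}N .$$
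Both $\omega$ and $\omega_1$ are at least $c\lambda$. Averaging (9) over the two values of $z$ shows that there is $\lambda_0(\rho,\sigma)>0$ such that, for $\lambda\le\lambda_0$,
$$-\log\beta_n\le n\phi(\tau_\lambda)-cN+o(n).\tag{10}$$
Since $N\ge0$ and $\kappa_{\mathrm u}$ is continuous, Theorem 1 follows with $\kappa_0=d(\tau_{\lambda_0}\|\tau)$.

For Theorem 2, choose $s'<1$ with $\phi(s')>R$. Then $\varepsilon(s')\ge n\phi(s')-H(\mathbf X)\ge n(\phi(s')-R)$. Theorem 3, with $s'$ in place of $s_*$, bounds $N/n$ away from zero. Now (10) completes the proof. ∎

### B. Proof of Theorem 3

Put $\Xi:=\big(\delta(r_0,s_0)+\varepsilon(s_0+z)\big)/z$. In this subsection all constants, including those in $O(\cdot)$, depend only on $(r_0,s_1,s_*)$. We show that $\mathbf X$ is a signed permutation of $\mathbf U$ up to $O(\Xi)$ errors. We then show that, given a channel output, this permutation can be chosen to carry only $O(\Xi)$ information about $\mathbf U$.

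**Step 1: Passing to noisier observations.** We have $J(\mathbf Y_s|\mathbf V_r)-n\phi(rs)=\varepsilon(s)-\delta(r,s)$ and $J(\mathbf V_r|\mathbf Y_s)-n\phi(rs)=-\delta(r,s)$. Also $\varepsilon(s)\le\Xi$ for $s\le s_0$.

Lemma 1(b), applied to $\mathbf X$ with side information $\mathbf V_{r_0}$, gives $\delta(r_0,s)\le3\Xi$ for $s\le s_0$. Apply it again to $\mathbf U$, with side information $\mathbf Y_s$ and step $(1-r_0)/2$. This yields
$$\varepsilon(s)+\delta(r,s)=O(\Xi)\qquad\text{for all }r\le r_0,\ s\le s_0.\tag{11}$$

From now on $(r,s)\in[r_1,4r_1]^2$, where $r_1:=\min(r_0,s_1)/10$. In particular $r,s\le0.4$. Let $\langle\cdot\rangle$ denote the average over this square with $(r^2,s^2)$ uniform.

Write $V_i$ and $Y_j$ for the $2n$ *outputs*, that is, the coordinates of $\mathbf V_r$ and $\mathbf Y_s$. Let $\hat u_i$ be the mean of $U_i$ given all outputs but $V_i$. Let $\hat x_j$ be the mean of $X_j$ given all outputs but $Y_j$. By (11) and Lemma 1(c), for every polynomial $p$ of bounded degree and coefficients,
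$$\sum_i\mathbb Ep(\hat u_i^2)=np(s^2)+O(\Xi),\qquad\sum_j\mathbb Ep(\hat x_j^2)=np(r^2)+O(\Xi).\tag{12}$$

For two of the $2n$ *inputs* $U_i,X_j$, let $k$ be their covariance given all outputs except their own two. For a pair $(U_i,X_j)$, let $\mu,\nu,\gamma$ be the means of $U_i$, $X_j$, $U_iX_j$ under the same conditioning, so that $k=\gamma-\mu\nu$. We write $\sum_\times$ for a sum over pairs $(U_i,X_j)$. We write $\sum_\parallel$ for a sum over pairs of distinct inputs on the same side.

Given all outputs except $V_i$ and $Y_j$, the mean of $\hat x_j^2$ is $\nu^2+r^2k^2/(1-r^2\mu^2)$. Differentiating one output channel at a time gives
$$\frac{\partial}{\partial(r^2)}\sum_j\mathbb E\hat x_j^2={\sum}_\times\mathbb E\frac{k^2}{(1-r^2\mu^2)^2}.$$
The same computation applies to the derivative in $s^2$, which involves the pairs $(X_j,X_{j'})$, and to both derivatives of $\sum_i\mathbb E\hat u_i^2$. Integrating these four identities and using (12), we get
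$$\Big\langle{\sum}_\times\mathbb E\frac{k^2}{(1-r^2\mu^2)^2}\Big\rangle=n+O(\Xi),\qquad\Big\langle{\sum}_\times\mathbb E\frac{k^2}{(1-s^2\nu^2)^2}\Big\rangle=n+O(\Xi),\tag{13}$$
$$\Big\langle{\sum}_\parallel\mathbb Ek^2\Big\rangle=O(\Xi).\tag{14}$$

**Step 2: The covariance is carried by nearly perfect correlations.** Let $C$ be the covariance matrix, given all outputs, of the $2n$ variables
$$U_i\,\frac{1+rV_i\hat u_i}{1-r^2},\qquad X_j\,\frac{1+sY_j\hat x_j}{1-s^2}.$$
By Bayes' rule its diagonal entries are $(1-\hat u_i^2)/(1-r^2)$ and $(1-\hat x_j^2)/(1-s^2)$.

Consider a pair $(U_i,X_j)$ with outputs $(v,y)$, and put
$$T:=1+rv\mu+sy\nu+rsvy\gamma,\qquad T_0:=(1+rv\mu)(1+sy\nu).$$
Given the other outputs, $(v,y)$ has probability $T/4$, and $(1+rv\hat u_i)(1+sy\hat x_j)=T^2/T_0$. The covariance of two bits is four times the determinant of their probability table. Hence
$$\operatorname{Cov}(U_i,X_j\,|\,\text{all outputs})=\frac{(1-r^2)(1-s^2)\,k}{T^2},\tag{15}$$
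and the corresponding entry of $C$ is $k/T_0$. The same calculation shows that, for inputs on the same side, both the covariance given all outputs and the entry of $C$ are $O(|k|)$.

By the Schur product theorem, $\sum_{l,l'}w_lw_{l'}C_{ll'}^2\ge0$ for all real weights $w_l$. With a small constant $c_0>0$, give $U_i$ and $X_j$ the respective weights
$$\frac{1-r^2}{1-s^2}\cdot\frac1{\sqrt{1+rV_i\hat u_i}},\qquad-\frac{1-s^2}{1-r^2}\cdot\frac{1+c_0(r^2-\hat x_j^2)}{\sqrt{1+sY_j\hat x_j}} .$$
Given the other outputs, $(1+rV_i\hat u_i)^{-1}$ has mean one, and so does $(1+sY_j\hat x_j)^{-1}$. By (12), the diagonal terms therefore have total mean $2n+O(\Xi)$. By (14), the other same-side terms average to $O(\Xi)$. It follows that
$$\Big\langle{\sum}_\times\mathbb E[k^2\Lambda]\Big\rangle\le n+O(\Xi),\tag{16}$$
where
$$\Lambda:=\frac14\sum_{v,y}T_0^{-3/2}\Big[1+c_0\Big(r^2-\Big(\frac{\nu+rv\gamma}{1+rv\mu}\Big)^2\Big)\Big].$$

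Write $\Lambda=\Lambda_0+c_0\Lambda_1$. The binomial series gives $\Lambda_0\ge1+\frac{15}8(r^2\mu^2+s^2\nu^2)$. The function $\Lambda_1$ is smooth on $[-1,1]^3$, is invariant under $(\mu,\nu)\mapsto(-\mu,-\nu)$, and equals $r^2(1-\gamma^2)$ at $\mu=\nu=0$. Hence $\Lambda_1\ge r^2(1-\gamma^2)-K(\mu^2+\nu^2)$. On the other hand, since $r,s\le0.4$,
$$\tfrac12(1-r^2\mu^2)^{-2}+\tfrac12(1-s^2\nu^2)^{-2}\le1+\tfrac32(r^2\mu^2+s^2\nu^2).$$
Choose $c_0$ small and subtract the average of the two identities (13) from (16). With $\zeta:=\mu^2+\nu^2+1-\gamma^2$, this gives the first estimate below, and (13) then gives the second:
$$\Big\langle{\sum}_\times\mathbb E[k^2\zeta]\Big\rangle=O(\Xi),\qquad\Big\langle{\sum}_\times\mathbb Ek^2\Big\rangle=n+O(\Xi).\tag{17}$$

**Step 3: Extracting a signed permutation.** For each realization of the outputs, join $U_i$ to $X_j$ by an edge if $\zeta\le\zeta_0$, where $\zeta_0$ is a small absolute constant. Since $k^2\le1$, the number of edges is at least $\sum_\times k^2(1-\zeta/\zeta_0)$. By (17), its average mean is at least $n-O(\Xi)$.

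Conditioning a pair on its own two outputs changes probabilities by a factor between $1/6$ and $6$. So on an edge $k^2\ge1/2$, and the following hold given all outputs:

- $X_j=\operatorname{sgn}(\gamma)U_i$ except with probability at most $3\zeta$;
- each of $U_i$ and $X_j$ takes either value with probability at least $1/24$.

Two inputs with a common neighbor are then equal up to a known sign, except with probability $6\zeta_0$. Their covariance is bounded away from zero, so $k^2\ge c$ for them. By (14), the number $L$ of ordered pairs of distinct inputs with a common neighbor satisfies $\langle\mathbb EL\rangle=O(\Xi)$.

Let $d_i$ and $d_j$ be the degrees of the endpoints of an edge. A vertex has at least $d-1$ such partners if one of its neighbors has degree $d$. Averaging over the neighbors of each vertex gives
$$L\ge\sum_{\text{edges}}\Big(\frac{d_i-1}{d_j}+\frac{d_j-1}{d_i}\Big).$$
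Every edge that meets another edge contributes at least $1/2$ to this sum. Deleting all such edges leaves a matching of average mean size $n-O(\Xi)$.

Give the edges of the matching the signs $\operatorname{sgn}\gamma$, and extend it arbitrarily to a signed permutation matrix $\Pi_{r,s}$. This matrix is a function of $(\mathbf V_r,\mathbf Y_s)$. By (17),
$$\big\langle\mathbb E\,d_H(\mathbf X,\Pi_{r,s}\mathbf U)\big\rangle=O(\Xi).\tag{18}$$

**Step 4: The permutation is stable under noise.** By (14) and (18), there are $s$, $r\le2r_1$ and $r'\ge3r_1$ such that the quantities averaged there are $O(\Xi)$ at both $(r,s)$ and $(r',s)$. Realize $\mathbf V_r$ as a noisy copy of $\mathbf V_{r'}$. Write $\mathbf Y:=\mathbf Y_s$, $\Pi:=\Pi_{r,s}$ and $\Pi':=\Pi_{r',s}$. Then $\mathbb E\,d_H(\Pi\mathbf U,\Pi'\mathbf U)=O(\Xi)$.

Condition on $(\mathbf V_{r'},\mathbf V_r,\mathbf Y)$. This fixes both matrices and leaves $\mathbf U$ with its posterior at $(r',s)$. Consider a row in which the matrices differ.

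If the rows differ only in sign, the corresponding coordinates of $\Pi\mathbf U$ and $\Pi'\mathbf U$ surely differ. Otherwise $\Pi'$ selects some $U_i$ and $\Pi$ selects some $U_{i'}$ with $i'\ne i$. The coordinates then differ with probability at least
$$\tfrac14\big(\operatorname{Var}U_i-2|\operatorname{Cov}(U_i,U_{i'})|\big).$$
By the formulas of Step 2, this is at least $c$ unless $\hat u_i^2>1/2$ or the pair $(U_i,U_{i'})$ has $k^2\ge c$. Each $i$ occurs in only one row of $\Pi'$. So (12), with $p(w)=(w-s^2)^2$, and our choice of $(r',s)$ show that there are $O(\Xi)$ exceptional rows in expectation. In the Frobenius norm, therefore,
$$\mathbb E\|\Pi'-\Pi\|^2=O(\Xi).\tag{19}$$

**Step 5: The permutation carries little information.** Let $\Omega$ be $\Pi'$ plus a matrix of independent standard Gaussians, and let $I_0:=I(\mathbf V_{r'};\Omega|\mathbf Y)$. Comparing the conditional law of $\Omega$ with a Gaussian law centered at $\Pi$, and using (19),
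$$I(\mathbf V_{r'};\Omega|\mathbf V_r,\mathbf Y)\le\tfrac12\mathbb E\|\Pi'-\Pi\|^2=O(\Xi).$$
Thus $I(\mathbf V_r;\Omega|\mathbf Y)\ge I_0-O(\Xi)$. Now apply Lemma 1(a) to $\mathbf V_{r'}$, with side information $(\mathbf Y,\Omega)$ and parameters $t=r/r'$, $t'=1$, $m=r's$. It gives
$$I(\mathbf V_r;\Omega|\mathbf Y)-\delta(r,s)\le\tfrac49I_0 .$$
By (11), we conclude that $I_0=O(\Xi)$.

We use the I-MMSE identity [18]: for a finitely valued vector $A$ and an independent standard Gaussian vector $B$,
$$I(A;A+B)=\tfrac12\int_0^1\operatorname{mmse}(A|\sqrt x\,A+B)\,dx\ \ge\ \tfrac12\operatorname{mmse}(A|A+B).$$
Let $\hat\Pi$ be a fresh sample from the posterior of $\Pi'$ given $(\Omega,\mathbf Y)$. The identity, applied conditionally on $\mathbf Y$, gives $\mathbb E\|\hat\Pi-\Pi'\|^2\le4I_0$. Hence
$$\mathbb E\,d_H(\mathbf X,\hat\Pi\mathbf U)=O(\Xi),\qquad J(\hat\Pi\mathbf U|\mathbf Y,\hat\Pi)=I(\mathbf U;\mathbf Y,\hat\Pi)\le n\phi(s)+I_0.\tag{20}$$

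**Step 6: Bounding the redundancy.** Pass $\mathbf X$ and $\hat\Pi\mathbf U$ through $\mathrm{BSC}(s_*)$ with the same fresh noise, obtaining $\mathbf Y^*$ and $\mathbf U^*$. By (20) and Lemma 1(a),
$$J(\mathbf U^*|\mathbf Y,\hat\Pi)\le n\phi(ss_*)+O(\Xi).$$
Flipping one coordinate changes the conditional probability of $\mathbf Y^*$ by a factor of at most $(1+s_*)/(1-s_*)$. As in [19], it follows that
$$H(\mathbf U^*|\mathbf Y,\hat\Pi)\le-\mathbb E\log P_{\mathbf Y^*|\mathbf Y,\hat\Pi}(\mathbf U^*|\mathbf Y,\hat\Pi)\le H(\mathbf Y^*|\mathbf Y,\hat\Pi)+O(\Xi).$$
Hence $J(\mathbf Y^*|\mathbf Y)\le n\phi(ss_*)+O(\Xi)$.

The products $Y_jY_j^*$ are independent with bias $ss_*$, so $I(\mathbf Y^*;\mathbf Y)\ge n\phi(ss_*)-\varepsilon(s)$. We conclude that
$$\varepsilon(s_*)=J(\mathbf Y^*|\mathbf Y)-I(\mathbf Y^*;\mathbf Y)=O(\Xi).\qquad∎$$

### C. Proof of Proposition 1

The argument adapts Forney's random-coding bound [20]. Let $\psi(x):=\frac12\big((1+\tau)^x+(1-\tau)^x\big)$. A direct calculation gives
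$$(1-\lambda)d(\tau_\lambda\|\tau)+\lambda\phi(\tau_\lambda)=-\log\psi(1-\lambda).$$
For a length-$n$ encoder, let $F:=\sum Q_0^{1-\lambda}Q_1^\lambda$, where $Q_i$ is the law of $(\mathbf V,\mathbf Y)$ under $H_i$. Use the encoder on many independent blocks, followed by a likelihood ratio test. By Chernoff's bound, this achieves every nonnegative pair with $(1-\lambda)\kappa_\alpha+\lambda\kappa_\beta=-\frac1n\log F$. It therefore suffices to find one encoder with $F<\psi(1-\lambda)^n$. By continuity we may take $\rho=1$.

The Rényi divergence $R_x:=-\log\psi(x)/(1-x)$ is strictly increasing on $(0,1)$ and is less than $\log2$. Choose $x$ with $\max(\lambda,1-\lambda)<x<1$, and $R\in(R_{1-\lambda},R_x)$. Map the first $\lfloor nR/\log2\rfloor$ bits of $\mathbf U$ to one of $M=e^{nR+O(1)}$ independent uniform codewords.

Let $w_m$ be $2^n$ times the likelihood of codeword $m$. Then
$$\Big(\sum_mw_m\Big)^\lambda\le w_1^\lambda+\Big(\sum_{m\ne1}w_m^x\Big)^{\lambda/x}.$$
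Multiply by $M^{-\lambda}w_1^{1-\lambda}$ and average over a uniform output and the codebook. Jensen's inequality gives
$$\mathbb EF\le M^{-\lambda}+\psi(1-\lambda)^n\big(M^{1-x}\psi(x)^n\big)^{\lambda/x}.$$
By the choice of $R$, both terms are $o\big(\psi(1-\lambda)^n\big)$. ∎

## V. Conclusion

For independence testing of a noisy doubly symmetric binary source over a BSC, with one channel use per sample, we identified a segment of the optimal error-exponents trade-off. Uncoded transmission attains it, and no separation-based scheme does. The largest valid $\kappa_0$ remains unknown, as does the trade-off beyond it. Proposition 1 shows that coding must play a role there when the source is nearly noiseless. It would also be useful to have versions of Theorem 3 for other matched source-channel pairs.

## Appendix: Auxiliary Results

Let $\mathbf Z$ be a random vector of $n$ bits and let $S$ be arbitrary side information. Let $\mathbf Z_t$ be the output of $\mathrm{BSC}(t)$ with input $\mathbf Z$ and noise independent of $(\mathbf Z,S)$. For a given $t$, let $e_j$ be the mean of $Z_j$ given $S$ and all coordinates of $\mathbf Z_t$ except the $j$th.

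**Lemma 1 (Comparison of noise levels).** *Fix $m\in(0,1)$ and put $\Delta(t):=J(\mathbf Z_t|S)-n\phi(mt)$.*

*(a) If $0<t<t'\le1$, then $\Delta(t)\le\eta\Delta(t')$, where $\eta:=\dfrac{t\phi'(mt)}{t'\phi'(mt')}\le(t/t')^2$.*

*(b) Let $0<t<t+z<1$ and $D_1,D_2\ge0$. If $\Delta(t)\ge-D_1$ and $\Delta(t+z)\le D_2$, then $\Delta(u)\ge-2(D_1+D_2)/z$ for all $u\in[0,t]$.*

*(c) Let $0<r_1\le t\le0.4$. If $|\Delta(t)|,|\Delta(2t)|\le D$, then $\big|\sum_j\mathbb Ep(e_j^2)-np(m^2)\big|\le KD$ for every polynomial $p$. Here $K$ depends only on $r_1$ and on bounds for the degree and coefficients of $p$.*

*Proof.* Suppose $f=\sum_{k\ge1}f_kw^k$ and $g=\sum_{k\ge1}g_kw^k$ have positive coefficients, with $f_k/g_k$ strictly decreasing. Then, for $w\ge0$ inside the disc of convergence,
$$f''g'-f'g''=\sum_{k<l}kl(l-k)(f_lg_k-f_kg_l)w^{k+l-3}<0 .$$
So $f'/g'$ has a negative derivative, and
$$f(w)-f(w_0)\le\frac{f'(w_0)}{g'(w_0)}\big(g(w)-g(w_0)\big).\tag{21}$$
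Put $g_{u,t}(w):=\phi(t\sqrt w)-\phi(u\sqrt w)$. For $0\le u<t<t'$, the coefficient condition holds for the pair $(g_{0,t},g_{0,t'})$. It also holds for $(g_{u,t},g_{t,t'})$, because $(1-x^k)/(y^k-1)$ decreases in $k$ when $0\le x<1<y$.

(a) This is the tangent form of Mrs. Gerber's lemma [13]. Let $q_j$ be the mean of $Z_j$ given $S$ and the first $j-1$ coordinates of $\mathbf Z_{t'}$. The chain rule gives $J(\mathbf Z_{t'}|S)=\sum_j\mathbb E\phi(t'q_j)$. Data processing gives $J(\mathbf Z_t|S)\le\sum_j\mathbb E\phi(tq_j)$. Apply (21) with $w_0=m^2$.

(b) We first show that, for every $t'\in[0,1)$,
$$J(\mathbf Z_{t'}|S)-J(\mathbf Z_t|S)\ge\sum_j\mathbb E\big[\phi(t'e_j)-\phi(te_j)\big].\tag{22}$$
Change the parameter from $t$ to $t'$ one coordinate at a time. Step $j$ contributes $\mathbb E[\phi(t'\tilde e_j)-\phi(t\tilde e_j)]$, where $\tilde e_j$ is defined like $e_j$ but with the current parameters. If $t'>t$, the integrand is convex and $e_j$ is a conditional mean of $\tilde e_j$. If $t'<t$, the integrand is concave and $\tilde e_j$ is a conditional mean of $e_j$. Jensen's inequality gives (22) in both cases.

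Write $\Sigma[g]:=\sum_j\mathbb E\big[g(e_j^2)-g(m^2)\big]$. By (22),
$$\Delta(t)-\Delta(u)\le\Sigma[g_{u,t}],\qquad\Sigma[g_{t,t+z}]\le\Delta(t+z)-\Delta(t)\le D_1+D_2 .$$
Apply (21) to $(g_{u,t},g_{t,t+z})$. The slope is at most its value at $w_0=0$, which is $(t^2-u^2)/((t+z)^2-t^2)\le1/z$. The claim follows.

(c) As in (b), $\Sigma[g_{0,t}]\ge-D$ and $\Sigma[g_{t,2t}]\le2D$. For this pair, compactness shows that (21) holds on $[0,1]$ with slack at least $c(w-w_0)^2$. Hence $\sum_j\mathbb E(e_j^2-m^2)^2\le KD$. Expanding the same two inequalities to first order then gives $\big|\sum_j\mathbb E(e_j^2-m^2)\big|\le KD$. Taylor's formula for $p$ completes the proof. ∎

**Lemma 2 (Detecting the noise level).** *Let $0\le t_1,t_2\le\bar t<1$. Then*
$$D(P_{\mathbf Z_{t_1}}\|P_{\mathbf Z_{t_2}})\le K(t_1-t_2)^2J(\mathbf Z),$$
*where $K$ depends only on $\bar t$.*

*Proof.* For biases $x$ and $y$,
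$$d(t_1x\|t_2y)=d(t_1x\|t_2x)+d(t_2x\|t_2y)+(t_1-t_2)x\big(\phi'(t_2x)-\phi'(t_2y)\big).$$
The first term is at most $K(t_1-t_2)^2x^2$. By convexity, the second is at most $\bar t\,d(x\|y)$. The third is at most $(1-\bar t)(x-y)^2/2+K(t_1-t_2)^2x^2$. Pinsker's inequality gives $(x-y)^2/2\le d(x\|y)$, and $\phi(x)-\phi(t_1x)\ge(1-\bar t)x^2/2$. Therefore
$$d(t_1x\|t_2y)\le d(x\|y)+K(t_1-t_2)^2\big(\phi(x)-\phi(t_1x)\big).\tag{23}$$

Start from two laws $Q=Q'=P_{\mathbf Z}$. Apply $\mathrm{BSC}(t_1)$ to $Q$ and $\mathrm{BSC}(t_2)$ to $Q'$, one coordinate at a time. Conditioning on the other coordinates and using (23) shows that $D(Q\|Q')+K(t_1-t_2)^2J(Q)$ never increases. Its initial value is the claimed bound. ∎
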